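\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Np}{\mathcal N_\phi}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Kernel Interpolation on Spheres without Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Sun and Wang proposed to fit $N$ noisy samples on $\Sd$ by interpolating disjoint blocks of the data and averaging the interpolants. For targets in the native space $H^\gamma$ they proved a mean squared error of order $N^{-2\gamma/(6\gamma+d+2)}$. We determine how far a method of this kind can go. First, averaging saturates: whatever the sites, blocks and convex weights, the mean squared $L^2$ error is at least $cN^{-4\gamma/(4\gamma+d)}$ for every nonzero smooth target, and this exponent is sharp. Second, an arbitrarily small amount of negative weight removes the barrier. We construct disjoint blocks and explicit scalar weights that give the minimax rate $N^{-2(\alpha-\beta)\gamma/(2\alpha\gamma+d)}$ in $H^{\beta\gamma}$ for targets in $H^{\alpha\gamma}$, for every $\alpha>d/(2\gamma)$ and $0\le\beta\le\min\{1,\alpha\}$. There is no logarithmic loss, and the $L^2$ rate is also attained without knowledge of $\alpha$.
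\end{abstract}

\section{Introduction}

Measurements of gravity, climate and radiation are naturally attached to points of a sphere, and they are seldom exact. Let $D=\{(x_i,y_i)\}_{i=1}^N$ be such a data set, with distinct sites $\Lambda=\{x_i\}_{i=1}^N$ on the unit sphere $\Sd\subset\mathbb R^{d+1}$, $d\ge2$. The task is to recover $f^*$ in the model
\begin{equation}\label{model}
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $\varepsilon_i$ are independent, $\E\varepsilon_i=0$ and $\E\varepsilon_i^2\le M^2$.

Let $\phi$ be a positive definite kernel whose native space $\Np$ is the Sobolev space $H^\gamma(\Sd)$, $\gamma>d/2$. The kernel interpolant $f_D$ is the function of least native norm that matches the data. It is very accurate for exact data \cite{NSWW}. However, it reproduces any noise that is present, and its accuracy is tied to ill-conditioning by Schaback's uncertainty relation \cite{Sch}.

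The usual remedy is to give up interpolation. Tikhonov regularization on spheres is analyzed in \cite{HSW,FLZ}. It saturates, in that smoothness of $f^*$ beyond a fixed order does not improve its rate \cite{LZL}. Weighted spectral filters avoid saturation and attain optimal rates \cite{LWWL,Lin}.

Lin, Sun and Wang \cite{LSW} found a remedy that keeps interpolation. Their distributed kernel interpolation (DKI) splits $D$ into disjoint quasi-uniform blocks $D_1,\dots,D_m$ and returns
\begin{equation}\label{DKI}
\overline f_D=\sum_{j=1}^m\frac{|D_j|}{N}f_{D_j}.
\end{equation}
Their main theorem \cite[Theorem 3.2]{LSW} treats bounded noise and $f^*\in H^{\alpha\gamma}$ with $d/(2\gamma)<\alpha\le1$. For $\alpha=1$ it yields the squared $L^2$ rate $N^{-2\gamma/(6\gamma+d+2)}$. Liu et al.\ \cite{LWWL} point out that this rate is suboptimal and that a rule for selecting the number of blocks is missing.

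This paper studies what can be achieved with scalar combinations of interpolants on disjoint blocks. For $\alpha\le1$, a short stability argument already makes \eqref{DKI} optimal (Proposition~\ref{prop:plain}). The real obstruction appears for smoother targets, and it is the subject of our two theorems. Theorem~\ref{thm:sat} shows that \emph{every} convex combination of interpolants saturates. Theorem~\ref{thm:main}, the main result, shows that a suitable signed combination is minimax optimal at \emph{every} smoothness above $d/2$, with the kernel held fixed. Corollary~\ref{cor:adapt} supplies a selection rule. The squared $L^2$ rates compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Estimator & Smoothness & Rate\\
\hline
DKI, as analyzed in \cite{LSW} & $\alpha=1$ & $N^{-2\gamma/(6\gamma+d+2)}$\\
best convex combination & $\alpha\ge2$ & $N^{-4\gamma/(4\gamma+d)}$ (sharp)\\
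extrapolated DKI \eqref{EDKI} & all $\alpha>d/(2\gamma)$ & $N^{-2\alpha\gamma/(2\alpha\gamma+d)}$ (minimax)\\
\hline
\end{tabular}
\end{center}

The construction uses two known ideas. One is that an interpolant on a determinantal random subset equals a Tikhonov estimator in expectation. The underlying identity appears in \cite{MDK,FSS}, and Schreurs, Fanuel and Suykens \cite{SFS} used it to propose ensembles of interpolants. Noise-free interpolation at determinantal nodes is studied in \cite{BBC}, and related links between subsampling and ridge regression in \cite{PD}. The other idea is Richardson extrapolation in the regularization parameter \cite{GK,Bach}. Both ideas concern the mean of the estimator. The work here lies in making the blocks disjoint without spoiling that mean, and in bounding the fluctuations without logarithmic loss, although determinantal blocks have holes and close pairs.

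Section~\ref{sec:sat} fixes notation and states the saturation theorem. Section~\ref{sec:main} describes the method and its error estimates. Section~\ref{sec:tools} develops the tools, and Section~\ref{sec:proofs} contains the proofs of the main results.

\section{Saturation of Averaged Kernel Interpolation on Spheres}\label{sec:sat}

Let $\omega$ be the uniform probability measure on $\Sd$ and $\|\cdot\|$ the norm of $L^2(\omega)$. Let $\{Y_{k,\ell}\}_{\ell=1}^{Z(d,k)}$ be a real orthonormal basis of the spherical harmonics of degree $k$. By the addition formula,
\begin{equation}\label{add}
\sum_\ell Y_{k,\ell}(x)^2=Z(d,k)\sim(k+1)^{d-1}.
\end{equation}
For real $t\ge1$, let $\Pi_t$ be the orthogonal projection onto the polynomials of degree less than $t$. Its rank is $d_t\sim t^d$. Throughout,
\[
\phi(x\cdot x')=\sum_{k,\ell}\hat\phi_kY_{k,\ell}(x)Y_{k,\ell}(x'),\qquad \hat\phi_k\sim(k+1)^{-2\gamma},\quad\gamma>d/2 .
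\]
Nothing else is assumed about $\hat\phi_k$. Interpolants do not change when $\phi$ is rescaled, so we take $\phi(1)=1$; then $\hat\phi_k\le1$. Positive constants $c,C$, and those implicit in $\sim$, may depend on $d$, $\phi$ and the fixed parameters of the statement at hand, but never on $N$.

For $a\ge0$ put $\|f\|_{[a]}^2=\sum_{k,\ell}\hat\phi_k^{-a}\hat f_{k,\ell}^2$. This is a norm on $H^{a\gamma}$, it increases with $a$, and $\|\cdot\|_{[1]}$ is the native norm $\|\cdot\|_\phi$. The norms $\|\cdot\|_\varphi$ and $\|\cdot\|_\psi$ of \cite{LSW} are equivalent to $\|\cdot\|_{[\alpha]}$ and $\|\cdot\|_{[\beta]}$. If $a\gamma>d/2$, then $\sum_kZ(d,k)\hat\phi_k^a<\infty$, so Fourier series of functions in $H^{a\gamma}$ converge uniformly.

Write $\phi_z(x)=\phi(z\cdot x)$. For a finite set $S$, let $\Phi_S=(\phi(z\cdot z'))_{z,z'\in S}$, and let $G_Sg=\sum_{z\in S}g(z)\chi_{S,z}$ be the kernel interpolant of $g$ on $S$, with Lagrange functions $\chi_{S,z}$. We set $G_\varnothing=0$. On $\Np$, the operator $G_S$ is the orthogonal projection onto $\mathrm{span}\{\phi_z:z\in S\}$. We denote open geodesic caps by $B(x,r)$, the mesh norm by $h_S=\max_x\dist(x,S)$, and half the minimal distance in $S$ by $q_S$. The set $S$ is $\tau$-quasi-uniform if $h_S\le\tau q_S$, in which case $h_S\sim q_S\sim|S|^{-1/d}$.

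\begin{lemma}[{\cite[Theorem 5.5]{NSWW}}]\label{lem:NSWW}
If $S$ is $\tau$-quasi-uniform, $0\le\beta\le\alpha\le1$ and $\alpha\gamma>d/2$, then $\|f-G_Sf\|_{[\beta]}\le Ch_S^{(\alpha-\beta)\gamma}\|f\|_{[\alpha]}$ for all $f\in H^{\alpha\gamma}$.
\end{lemma}

As a baseline, we record what this lemma and standard stability estimates give for \eqref{DKI}.

\begin{proposition}\label{prop:plain}
If the blocks in \eqref{DKI} are $\tau$-quasi-uniform and $\alpha,\beta$ are as in Lemma~\ref{lem:NSWW}, then
\[
\E\|\overline f_D-f^*\|_{[\beta]}^2\le\frac{C\|f^*\|_{[\alpha]}^2}{N}\sum_{j=1}^m|D_j|^{1-2(\alpha-\beta)\gamma/d}+\frac{CM^2}{N^2}\sum_{j=1}^m|D_j|^{2+2\beta\gamma/d}.
\]
\end{proposition}

In \cite[Theorem 3.2]{LSW}, each term of the last sum carries an extra factor $|D_j|^{(4\gamma+2)/d}$. One might now hope to reach smoother targets through a better choice of blocks or weights. The next theorem sets a limit to every such attempt that keeps the weights convex.

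\begin{theorem}\label{thm:sat}
Let $0\ne f^*\in C^\infty(\Sd)$, $0\le\beta\le1$, and $\E\varepsilon_i^2\ge\sigma^2>0$ for all $i$. There is $c=c(d,\phi,f^*,\sigma)>0$ with the following property. For every set $\Lambda$ of $N$ sites, all subsets $S_1,\dots,S_m\subset\Lambda$ and all weights $w_j\ge0$ with $\sum_jw_j=1$, chosen independently of the noise,
\[
\E\Big\|\sum_{j=1}^mw_jG_{S_j}y-f^*\Big\|_{[\beta]}^2\ge cN^{-\frac{4\gamma}{4\gamma+2\beta\gamma+d}}.
\]
\end{theorem}

The subsets may overlap and may have any number, size and geometry. The right-hand side is the minimax rate for $\alpha=2+\beta$. Related saturation results concern kernel ridge regression \cite{LZL} and noise-free kernel approximation \cite{Wen}.

\section{Extrapolated Distributed Kernel Interpolation}\label{sec:main}

In view of Theorem~\ref{thm:sat} we must leave convex weights behind. We keep the three stages of DKI and its local solver, and change the blocks and the weights. From now on $N\ge16$ and $K=\lceil2\log_2N\rceil$.

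\begin{definition}
Let $A\ge1$. The set $\Lambda$ is \emph{$A$-dense} if every cap of radius $\varrho=A(K/N)^{1/d}$ contains at least $K$ of its points.
\end{definition}

Every $\tau$-quasi-uniform set is $A$-dense with $A=A(d,\tau)$. Indeed, if $\varrho>2h_\Lambda$, the closed caps of radius $h_\Lambda$ about the sites in $B(x,\varrho)$ cover $B(x,\varrho/2)$, and one compares volumes. No separation of the sites is required.

A finitely supported probability measure $\nu=\sum_z\nu_z\delta_z$ is an \emph{$s$-rule}, $s\ge1$, if $\|P\|_\nu=\|P\|$ for all polynomials $P$ of degree less than $s$. Here $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Every nonempty finite set $X$ carries a quadrature formula with nonnegative weights that is exact up to degree $c/h_X$ \cite{MNW,BD}. Hence, for some $c_0=c_0(d)>0$,
\begin{equation}\label{quad}
X\text{ carries an $s$-rule whenever }1\le s\le\max\{1,c_0/h_X\}.
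\end{equation}
For $\mu>0$, the determinantal law $\mathrm{DPP}(\nu,\mu)$ on subsets of the support of $\nu$ is
\begin{equation}\label{dpp}
\Prob(S)\ \propto\ \det\Phi_S\prod_{z\in S}\frac{\nu_z}{\mu},\qquad\det\Phi_\varnothing=1 .
\end{equation}

Let $\Lambda$ be $A$-dense. Fix a number $b\ge2$ and integers $p\ge0$, $m\ge1$. For $0\le i\le p$ put
\begin{equation}\label{weights}
\lambda=b^{-p},\qquad n=\lambda^{-d/(2\gamma)},\qquad\lambda_i=b^i\lambda,\qquad w_i=\prod_{0\le l\le p,\ l\ne i}\frac1{1-b^{\,i-l}} .
\end{equation}
The \emph{cells} are the caps of radius $\varrho$ about the points of a maximal $2\varrho$-separated subset of $\Sd$; they are disjoint. A \emph{transversal} consists of one site from each cell. It has mesh norm at most $3\varrho$, so it carries an $s$-rule with
\begin{equation}\label{s}
s=\max\{1,c_0/(3\varrho)\},\qquad s^{-d}\le CK/N .
\end{equation}
One transversal $X^{\rm val}$ is set aside for validation, and its sites are marked as used.

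\begin{itemize}
\item \emph{Step 1. Selection of blocks.} Go through the pairs $(i,j)$, $0\le i\le p$, $1\le j\le m$, in a fixed order. For each pair, take a transversal of unused sites and an $s$-rule $\nu_{ij}$ on it. Draw $S_{ij}\sim\mathrm{DPP}(\nu_{ij},\lambda_i)$ and mark the sites of $S_{ij}$ as used. If some cell has no unused site, take any of its sites instead, and say that Step 1 fails.
\item \emph{Step 2. Local interpolation.} Compute the kernel interpolants $f_{D_{ij}}=G_{S_{ij}}y$.
\item \emph{Step 3. Extrapolated synthesis.} Return
\begin{equation}\label{EDKI}
\widetilde f_D=\sum_{i=0}^p\frac{w_i}{m}\sum_{j=1}^mf_{D_{ij}} .
\end{equation}
\end{itemize}

\begin{remark}\label{rem:w}
Partial fractions give
\begin{equation}\label{pf}
Q(x):=\sum_{i=0}^pw_i\frac{\lambda_i}{x+\lambda_i}=\prod_{i=0}^p\frac{\lambda_i}{x+\lambda_i},
\end{equation}
so $\sum_iw_i=1$. With $\pi_b=\prod_{l\ge1}(1-b^{-l})^{-1}$, formula \eqref{weights} gives $|w_i|\le\pi_b^2b^{-i(i+1)/2}$. Thus $\sum_i|w_i|$ is bounded by an absolute constant, and it tends to $1$ as $b\to\infty$, uniformly in $p$. The total negative weight can therefore be made as small as desired.
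\end{remark}

Step 1 does not look at the outputs, and when it succeeds the blocks are disjoint. Lemmas~\ref{lem:dpp} and \ref{lem:holes} show that $S_{ij}$ has expected size of order $nb^{-id/(2\gamma)}$ and that $\E\tr\Phi_{S_{ij}}^{-1}\le n^{2\gamma/d}$. The latter is the same order as the standard bound for a quasi-uniform block of $n$ sites.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be $A$-dense and $0<\delta<1$. There is $c_*=c_*(d,\phi,A)\in(0,1]$ such that the following holds whenever $n\max\{m,K\}\le c_*N$. With probability at least $1-\delta-4/N$, Step 1 succeeds and its blocks satisfy
\begin{equation}\label{main}
\E\|\widetilde f_D-f^*\|_{[\beta]}^2\le\frac C\delta\left(n^{-\frac{2(\alpha-\beta)\gamma}{d}}\|f^*\|_{[\alpha]}^2+\frac{n^{\frac{2\beta\gamma}d}}{m}\big(M^2+\|f^*\|_{[\alpha]}^2\big)\right)
\end{equation}
simultaneously for all $\alpha>d/(2\gamma)$, $0\le\beta\le\min\{1,\alpha\}$, $f^*\in H^{\alpha\gamma}$ and all noise laws in \eqref{model}. The expectation is over the noise only, and $C=C(d,\phi,A,b,\alpha,\beta)$.

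The same statement holds for the plain average $m^{-1}\sum_jf_{D_{0j}}$ in the range $\alpha\le2+\beta$.
\end{theorem}

Call an outcome of Step 1 \emph{good} if the conclusion holds with $\delta=1/2$. Good outcomes have probability at least $1/4$, and they do not depend on $f^*$ or on the noise. Fixing one gives a deterministic linear method. Let $N_0=N_0(d,\phi,A)$ be such that $K\le c_*\sqrt N$ for $N\ge N_0$.

\begin{corollary}\label{cor:rate}
Let $\Lambda$ be $A$-dense, $N\ge N_0$, $\alpha>d/(2\gamma)$ and $0\le\beta\le\min\{1,\alpha\}$. Take the largest $p$ with $n\le N^{d/(2\alpha\gamma+d)}$, $m=\lfloor c_*N/n\rfloor$, and good blocks. Then
\[
\E\|\widetilde f_D-f^*\|_{[\beta]}^2\le C\big(M^2+\|f^*\|_{[\alpha]}^2\big)N^{-\frac{2(\alpha-\beta)\gamma}{2\alpha\gamma+d}} .
\]
For standard Gaussian noise this is the minimax rate on the unit ball of $H^{\alpha\gamma}$. Convex combinations as in Theorem~\ref{thm:sat} can attain it if and only if $\alpha\le2+\beta$.
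\end{corollary}

To choose $p$ from the data we use quadrature-weighted validation, as \cite{LWWL} did for spectral filters.

\begin{corollary}\label{cor:adapt}
Let $\Lambda$ be $A$-dense and $N\ge N_0$. For each $p$ with $n\le\sqrt N$, let $\widetilde f_p$ be the estimator \eqref{EDKI} with $m=\lfloor c_*N/n\rfloor$ and good blocks, always with the same $X^{\rm val}$. Let $\nu$ be an $s$-rule on $X^{\rm val}$, and let $\hat p$ minimize $\|\widetilde f_p-y\|_\nu$. Then, for every $\alpha>d/(2\gamma)$ and $f^*\in H^{\alpha\gamma}$,
\[
\E\|\widetilde f_{\hat p}-f^*\|^2\le C\big(M^2+\|f^*\|_{[\alpha]}^2\big)N^{-\frac{2\alpha\gamma}{2\alpha\gamma+d}} .
\]
\end{corollary}

\begin{remark}
Unlike the blocks of \cite{LSW}, ours need not be quasi-uniform and need not exhaust $\Lambda$. We do not know whether Theorem~\ref{thm:main} can be achieved with quasi-uniform blocks. Our results concern accuracy; we make no claim about the cost of Step 1 and report no experiments.
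\end{remark}

\section{Operator Estimates via Quadrature Rules and Determinantal Sampling}\label{sec:tools}

The goal of this section is Proposition~\ref{prop:stab}, which bounds the fluctuations of a single block.

\subsection{Integral operators and quadrature rules}

Let $Lf=\int f(z)\phi_z\,d\omega(z)$ and $L_\nu f=\int f(z)\phi_z\,d\nu(z)$. For $u\in\Np$,
\begin{equation}\label{dual}
\langle Lf,u\rangle_\phi=\int fu\,d\omega,\qquad\langle L_\nu f,u\rangle_\phi=\int fu\,d\nu .
\end{equation}
We work with the Hilbert norm $\tn f_\mu^2=\|f\|^2+\mu\|f\|_\phi^2=\langle(L+\mu)f,f\rangle_\phi$. Since $x^\beta\le1+x$ for $x\ge0$,
\begin{equation}\label{interp}
\|f\|_{[\beta]}^2\le\mu^{-\beta}\tn f_\mu^2,\qquad0\le\beta\le1 .
\end{equation}

Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $0<r\le1$ put $\eta_{x,r}=\eta(\dist(x,\cdot)/r)$. If the caps $B(x,r)$ are disjoint, then $u=\sum_xa_x\eta_{x,r}$ satisfies
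\begin{equation}\label{bump}
\|u\|^2\sim r^d\sum_xa_x^2,\qquad\|u\|_\phi\le Cr^{-\gamma}\|u\| .
\end{equation}
For the second bound, differentiate to get $\|(I-\Delta)^ju\|\le Cr^{-2j}\|u\|$ for an integer $j\ge\gamma/2$, and apply H\"older's inequality to the Fourier coefficients.

For $0<r\le1$ fix a maximal $2r$-separated set $\mathcal X_r$, so that $|\mathcal X_r|\sim r^{-d}$. The \emph{holes} of a finite set $S$ are the points of
\[
E_r(S)=\{x\in\mathcal X_r:B(x,r)\cap S=\varnothing\}.
\]
The set $S\cup E_r(S)$ has mesh norm at most $3r$.

We use the following inequality of Dai \cite[Theorem 2.1]{Dai}: if $\nu$ is an $s$-rule, then
\begin{equation}\label{MZ}
\|P\|_\nu^2\le C(t/s)^d\|P\|^2\qquad\text{for }t\ge s\text{ and }\deg P<t .
\end{equation}
(For $s\le2$ it follows directly from \eqref{add}.) The next two lemmas are versions of the sampling inequality of \cite{HSW} and the operator comparisons of \cite{FLZ,LSW}. We prove them in the form we need.

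\begin{lemma}\label{lem:rule}
Let $\nu$ be an $s$-rule and $a\gamma>d/2$. Then $\max_z\nu_z\le Cs^{-d}$ and
\begin{equation}\label{normdiff}
\big|\|f\|_\nu-\|f\|\big|\le\|f-\Pi_sf\|_\nu+\|f-\Pi_sf\|\le Cs^{-a\gamma}\|f\|_{[a]} .
\end{equation}
Moreover, for every nonempty finite $X$ and $u\in\Np$,
\begin{equation}\label{samp}
\|u\|^2\le Ch_X^{2\gamma}\|u\|_\phi^2+Ch_X^d\sum_{z\in X}u(z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $P=\sum_{k<s,\ell}Y_{k,\ell}(z)Y_{k,\ell}$ has $P(z)=\|P\|^2=d_s$, so $\nu_zd_s^2\le d_s$. The first inequality in \eqref{normdiff} holds because $\|\Pi_sf\|_\nu=\|\Pi_sf\|$. By \eqref{MZ}, the part $f_j$ of $f$ with degrees in $[2^js,2^{j+1}s)$ satisfies
\[
\|f_j\|_\nu+\|f_j\|\le C2^{jd/2}(2^js)^{-a\gamma}\|f\|_{[a]}.
\]
Summing over $j\ge0$ gives the second inequality. For \eqref{samp}, apply these facts with $a=1$ to the rule of largest order in \eqref{quad}.
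\end{proof}

Call $(\nu,\mu)$ \emph{admissible} if $0<\mu\le1$ and $\nu$ is an $s$-rule with $s^{-2\gamma}\le\kappa\mu$. The constant $\kappa=\kappa(d,\phi)\le1$ is fixed in the next lemma. For an admissible pair we write $t=\mu^{-1/(2\gamma)}$, so that $1\le t\le s$.

\begin{lemma}\label{lem:op}
If $\kappa$ is small enough, every admissible pair satisfies
\begin{gather}
|\langle(L_\nu-L)f,g\rangle_\phi|\le Cs^{-\gamma}\mu^{-1/2}\tn f_\mu\tn g_\mu,\label{opdiff}\\
\tfrac12(L+\mu)\preceq L_\nu+\mu\preceq\tfrac32(L+\mu)\quad\text{on }\Np,\label{opcomp}
\end{gather}
and $\nu(B(x,r))\ge cr^d$ for all $x\in\Sd$ and $1/t\le r\le1$.
\end{lemma}

\begin{proof}
By \eqref{normdiff}, $|\|f\|_\nu-\|f\||\le\theta\mu^{1/2}\|f\|_\phi$, where $\theta=Cs^{-\gamma}\mu^{-1/2}\le C\sqrt\kappa\le\frac14$. Hence $|\|f\|_\nu^2-\|f\|^2|\le2\theta\tn f_\mu^2$. This gives \eqref{opcomp}, and \eqref{opdiff} follows by polarization. By \eqref{normdiff} and \eqref{bump},
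\[
\nu(B(x,r))^{1/2}\ge\|\eta_{x,r}\|_\nu\ge(1-C(sr)^{-\gamma})\|\eta_{x,r}\|,
\]
and $(sr)^{-\gamma}\le\sqrt\kappa$.
\end{proof}

\subsection{A Hardy-type inequality for the power function}

Put $\phi^S(x,z)=\langle(I-G_S)\phi_x,\phi_z\rangle_\phi$. Then $\phi^S(z,z)$ is the squared power function, which vanishes exactly on $S$. The next lemma lets us divide by it without any separation assumption on $S$. The proof is a localization argument of IMS type, with polynomial cutoffs.

\begin{lemma}\label{lem:hardy}
Let $\nu$ be a $t$-rule, let $S$ be finite, and let $g\in\Np$ vanish on $S$. Then
\[
\int_{\Sd\setminus S}\frac{g(z)^2}{\phi^S(z,z)}\,d\nu(z)\le Ct^{-d}\big(\|g\|_\phi^2+t^{2\gamma}\|g\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $Y$ run over the $Y_{k,\ell}$ with $k<t$, and put $P_z=d_t^{-1}\sum_YY(z)Y$. Then $P_z(z)=1$ and $P_zg$ vanishes on $S$, so $g(z)=\langle P_zg,(I-G_S)\phi_z\rangle_\phi$. Hence $g(z)^2\le\phi^S(z,z)\|P_zg\|_\phi^2$. The functions $Y$ are orthonormal in $L^2(\nu)$, so the integral is at most
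\[
\int\|P_zg\|_\phi^2\,d\nu(z)=d_t^{-2}\sum_Y\|Yg\|_\phi^2 .
\]
Let $g_j$ be the part of $g$ with degrees in $[jt,(j+1)t)$, $j\ge0$. The product $Yg_j$ has degree less than $(j+2)t$ and is orthogonal to all polynomials of degree at most $(j-1)t$. So each degree occurs in $Yg_j$ for at most three values of $j$. Using $\sum_YY^2=d_t$, we obtain
\[
\sum_Y\|Yg\|_\phi^2\le C\sum_j((j+1)t)^{2\gamma}\sum_Y\|Yg_j\|^2=Cd_t\sum_j((j+1)t)^{2\gamma}\|g_j\|^2\le Cd_t\big(t^{2\gamma}\|g\|^2+\|g\|_\phi^2\big).\qedhere
\]
\end{proof}

\subsection{Stability of interpolation on determinantal blocks}

The facts in the following lemma are known; see \cite{MDK,FSS,SFS} for (a). We include the short proofs.

\begin{lemma}\label{lem:dpp}
Let $\nu$ be a positive measure with finite support $X$, let $S\sim\mathrm{DPP}(\nu,\mu)$, and put $T_{\nu,\mu}=(L_\nu+\mu)^{-1}L_\nu$. For all functions $g$, $F$ and sets $B$:
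\begin{itemize}
\item[(a)] $\E G_Sg=T_{\nu,\mu}g$, \ $\E\|G_Sg\|_\phi^2\le\mu^{-1}\|g\|_\nu^2$, \ and $\E\tr\Phi_S^{-1}\le\mu^{-1}\nu(X)$;
\item[(b)] $\E\sum_{z\in S}F(S\setminus\{z\},z)=\mu^{-1}\E\int_{\Sd\setminus S}F(S,z)\phi^S(z,z)\,d\nu(z)$;
\item[(c)] $\Prob(S\cap B=\varnothing)\le e^{-\E|S\cap B|}$ \ and \ $\E\big[\|G_Sg\|_\phi^2\,\big|\,S\cap B=\varnothing\big]\le\mu^{-1}\|g\|_\nu^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=\mathrm{diag}(\nu_z/\mu)_{z\in X}$. For every matrix $H$ we have $\sum_{S\subset X}\det W_S\det H_S=\det(I+WH)$, where the subscript denotes a principal submatrix. Differentiate at $H=\Phi_X$ and extend $\Phi_S^{-1}$ by zeros. This gives
\[
\E\Phi_S^{-1}=(\Phi_X+W^{-1})^{-1}\preceq W .
\]
The two inequalities in (a) follow, since $\|G_Sg\|_\phi^2=g^T\Phi_S^{-1}g$. Also $\E G_Sg=\sum_za_z\phi_z$ with $(\Phi_X+W^{-1})a=g|_X$, and this says that $(L_\nu+\mu)\E G_Sg=L_\nu g$.

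Part (b) follows from the Schur complement formula $\det\Phi_{S\cup\{z\}}=\phi^S(z,z)\det\Phi_S$ for $z\notin S$.

For (c), we may assume $B\subset X$. Let $H=I+W^{1/2}\Phi_XW^{1/2}$. Jacobi's identity and Hadamard's inequality give
\[
\Prob(S\cap B=\varnothing)=\frac{\det H_{X\setminus B}}{\det H}=\det(H^{-1})_B\le\prod_{z\in B}(H^{-1})_{zz}=\prod_{z\in B}\Prob(z\notin S)\le e^{-\E|S\cap B|}.
\]
Given $S\cap B=\varnothing$, the law of $S$ is $\mathrm{DPP}(\nu|_{X\setminus B},\mu)$, so (a) gives the last claim.
\end{proof}

\begin{lemma}\label{lem:holes}
Let $(\nu,\mu)$ be admissible and $S\sim\mathrm{DPP}(\nu,\mu)$. For all $x,z\in\Sd$ and $1/t\le r\le1$,
\[
\E\phi^S(x,x)\sim\mu t^d,\qquad\Prob(z\in S)\sim\nu_zt^d,\qquad\E|E_r(S)|\le Cr^{-d}e^{-c(tr)^d}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dpp}(a) and \eqref{opcomp},
\[
\E\phi^S(x,x)=\mu\langle(L_\nu+\mu)^{-1}\phi_x,\phi_x\rangle_\phi\sim\mu\sum_kZ(d,k)\frac{\hat\phi_k}{\hat\phi_k+\mu}\sim\mu t^d .
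\]
Lemma~\ref{lem:dpp}(b) gives $\Prob(z\in S)=\mu^{-1}\nu_z\E\phi^S(z,z)$, which proves the second claim. Together with Lemma~\ref{lem:op} it yields $\E|S\cap B(x,r)|\ge c(tr)^d$. Now apply Lemma~\ref{lem:dpp}(c) to each cap $B(x,r)$, $x\in\mathcal X_r$.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $(\nu,\mu)$ be admissible, $S\sim\mathrm{DPP}(\nu,\mu)$ and $d/(2\gamma)<a\le1$. Then
\begin{align}
\E\sum_{z\in S}\tn{\chi_{S,z}}_\mu^2&\le C,\label{stab1}\\
\E\sum_{k,\ell}\hat\phi_k^a\,\tn{(G_S-T_{\nu,\mu})Y_{k,\ell}}_\mu^2&\le C_a .\label{stab2}
\end{align}
\end{proposition}

\begin{proof}
We start with \eqref{stab1}. Since $\sum_z\|\chi_{S,z}\|_\phi^2=\tr\Phi_S^{-1}$, the native part of the norm contributes at most $1$, by Lemma~\ref{lem:dpp}(a).

Let $L^S$ be the positive integral operator on $L^2$ with kernel $\phi^S$. For $z\notin S$ we have $\chi_{S\cup\{z\},z}=\phi^S(\cdot,z)/\phi^S(z,z)$. We use Lemma~\ref{lem:dpp}(b), and then Lemma~\ref{lem:hardy} with $g=\phi^S(x,\cdot)$, for which $\|g\|_\phi^2=\phi^S(x,x)$. This gives
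\begin{equation}\label{traces}
\begin{aligned}
\E\sum_{z\in S}\|\chi_{S,z}\|^2&=\frac1\mu\E\int_{\Sd}\int_{\Sd\setminus S}\frac{\phi^S(x,z)^2}{\phi^S(z,z)}\,d\nu(z)\,d\omega(x)\\
&\le\frac{C}{\mu t^d}\Big(\E\tr L^S+\frac1\mu\E\tr\big[(L^S)^2\big]\Big).
\end{aligned}
\end{equation}
Lemma~\ref{lem:holes} gives $\E\tr L^S\le C\mu t^d$.

For the second trace we count eigenvalues. We have $L^S=J(I-G_S)J^*$, where $J:\Np\to L^2$ is the embedding. Hence
\[
\|L^S\|=\sup\{\|u\|^2:\|u\|_\phi\le1,\ u|_S=0\}\le1 .
\]
By \eqref{samp} there is $C_1\ge1$ with $\|L^{S\cup E_r(S)}\|\le C_1r^{2\gamma}$. The difference $L^S-L^{S\cup E_r(S)}$ has rank at most $|E_r(S)|$. Let $\mathsf n(v)$ be the number of eigenvalues of $L^S$ exceeding $v$. The min--max principle gives $\mathsf n(C_1r^{2\gamma})\le|E_r(S)|$. Split $\tr[(L^S)^2]=\int_0^{C_1}2v\,\mathsf n(v)\,dv$ at $v=C_1\mu$ and use Lemma~\ref{lem:holes}:
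\[
\E\tr\big[(L^S)^2\big]\le2C_1\mu\,\E\tr L^S+C\int_{1/t}^1r^{4\gamma-1-d}e^{-c(tr)^d}\,dr\le C\mu^2t^d .
\]
Inserting both trace bounds in \eqref{traces} proves \eqref{stab1}.

For \eqref{stab2}, let $\epsilon=\frac12(a-\frac d{2\gamma})\in(0,1)$ and $r=t^{\epsilon-1}$. Then $r^{2\gamma}=\mu^{1-\epsilon}$ and $(tr)^d\le\mu^{-\epsilon}$. Lemma~\ref{lem:holes} gives $\E|E_r(S)|\le Ct^d\exp(-ct^{\epsilon d})\le C_a\mu$. Every $u\in\Np$ satisfies
\begin{equation}\label{either}
\|u\|^2\le\big(Cr^{2\gamma}+|E_r(S)|\big)\|u\|_\phi^2+Cr^d\sum_{z\in S}u(z)^2 .
\end{equation}
Indeed, this follows from \eqref{samp} if there is no hole, and from $\|u\|\le\|u\|_\phi$ otherwise.

Let $Y=Y_{k,\ell}$. Summing Lemma~\ref{lem:dpp}(c) over the caps $B(x,r)$, $x\in\mathcal X_r$, we get
\[
\E\big[|E_r(S)|\,\|G_SY\|_\phi^2\big]\le\mu^{-1}\|Y\|_\nu^2\,\E|E_r(S)| .
\]
Also $\E\sum_{z\in S}Y(z)^2\le Ct^d\|Y\|_\nu^2$ and $\|Y-G_SY\|_\phi^2\le\hat\phi_k^{-1}$. Applying \eqref{either} to $G_SY$ and to $Y-G_SY$ therefore gives
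\[
\E\tn{G_SY}_\mu^2\le C_a\mu^{-\epsilon}\|Y\|_\nu^2,\qquad\E\tn{G_SY-Y}_\mu^2\le C_a\mu^{1-\epsilon}\hat\phi_k^{-1}.
\]
Since $T_{\nu,\mu}Y$ is the mean of $G_SY$, each of these bounds $\E\tn{(G_S-T_{\nu,\mu})Y}_\mu^2$. By \eqref{add},
\[
\sum_\ell\E\tn{(G_S-T_{\nu,\mu})Y_{k,\ell}}_\mu^2\le C_aZ(d,k)\mu^{-\epsilon}\min\{1,\mu/\hat\phi_k\}\le C_aZ(d,k)\hat\phi_k^{-\epsilon}.
\]
Finally, $\sum_kZ(d,k)\hat\phi_k^{a-\epsilon}<\infty$ because $(a-\epsilon)\gamma>d/2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Let $S$ be the set of sites of a block, $r=\min\{q_S,1\}$ and $\mu=|S|^{-2\gamma/d}$. The function $\sum_{z\in S}\varepsilon(z)\eta_{z,r}$ interpolates the noise on $S$. So minimality and \eqref{bump} give $\mu\|G_S\varepsilon\|_\phi^2\le C|S|^{-1}\sum_{z\in S}\varepsilon(z)^2$. By \eqref{samp} the same bound holds for $\|G_S\varepsilon\|^2$. Hence $\E\|G_S\varepsilon\|_{[\beta]}^2\le CM^2|S|^{2\beta\gamma/d}$ by \eqref{interp}. These terms are centered and independent across blocks, which gives the second sum. The first sum comes from Lemma~\ref{lem:NSWW} and convexity.
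\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We may condition on the subsets and weights. Let $\mathcal A=\sum_jw_jG_{S_j}$ and write $\mathcal Ay=\sum_{i=1}^Ny_iu_i$. The mean squared error is at least $\mathsf B^2+\sigma^2\mathsf V$, where
\[
\mathsf B=\|f^*-\mathcal Af^*\|,\qquad\mathsf V=\sum_i\|u_i\|_{[\beta]}^2 .
\]
We have $f^*=Lg$ with $g$ smooth and nonzero. After a change of sign, $g\ge g_0>0$ on a cap $B(x_0,3\rho)$ with $\rho\le\frac12$. Constants below may depend on $g$. Let $0<r\le\rho$ and $E_j=E_r(S_j)\cap B(x_0,2\rho)$.

\emph{A small bias forces few holes.} The function $u=\sum_{x\in E_j}\eta_{x,r}$ vanishes on $S_j$. By \eqref{dual} and \eqref{bump},
\[
cr^d|E_j|\le\int gu\,d\omega=\langle f^*-G_{S_j}f^*,u\rangle_\phi\le Cr^{d/2-\gamma}|E_j|^{1/2}\|f^*-G_{S_j}f^*\|_\phi .
\]
The $G_{S_j}$ are orthogonal projections, so
\[
\sum_jw_j\|f^*-G_{S_j}f^*\|_\phi^2=\langle f^*,f^*-\mathcal Af^*\rangle_\phi\le\|g\|\mathsf B .
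\]
Since $w_j\ge0$, it follows that
\begin{equation}\label{few}
\sum_jw_j|E_j|\le Cr^{-d-2\gamma}\mathsf B .
\end{equation}

\emph{Few holes force a large trace.} Let $\zeta=\eta_{x_0,2\rho}$. If $v\in\Np$ vanishes on $S_j\cup E_j$, then $\zeta v$ vanishes on $S_j\cup E_r(S_j)$. Multiplication by $\zeta$ is bounded on $H^\gamma$, so \eqref{samp} gives
\begin{equation}\label{local}
\|\zeta v\|\le Cr^\gamma\|v\|_\phi .
\end{equation}
Let $R=\Theta r\le\rho/4$, where $\Theta\ge1$ is chosen below. The functions $\eta_{x,R}$, $x\in\mathcal X_R\cap B(x_0,3\rho/4)$, vanish outside $B(x_0,\rho)$, on which $\zeta=1$. There are at least $c_1R^{-d}$ of them, because the corresponding caps $B(x,2R)$ cover $B(x_0,\rho/4)$. Take $t=c_2/R$ with $c_2$ so small that $d_t\le c_1R^{-d}/2$ whenever $R\le c_2$, and assume $R\le c_2$. Let $\Xi$ be the space of all $\xi$ in the span of these functions with $\Pi_t\xi=0$. Then $\dim\Xi\ge c_1R^{-d}/2$.

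For $\xi\in\Xi$, \eqref{bump} gives $\|\xi\|^2=\langle L\xi,\xi\rangle_\phi\le CR^{-\gamma}\|L\xi\|_\phi\|\xi\|$, that is,
\begin{equation}\label{inv}
\|\xi\|\le CR^{-\gamma}\|L\xi\|_\phi .
\end{equation}
The function $v=(I-G_{S_j\cup E_j})L\xi$ satisfies $\|v\|_\phi^2=\int\xi\zeta v\,d\omega$. By \eqref{local} and \eqref{inv}, $\|v\|_\phi\le C\Theta^{-\gamma}\|L\xi\|_\phi$ with $C$ independent of $\Theta$. Fix $\Theta$ so that $\|v\|_\phi^2\le\frac12\|L\xi\|_\phi^2$. All restrictions on $r$ now hold for $r\le r_0$, where $r_0\le1$ is a positive constant.

Let $P$ be the orthogonal projection of $\Np$ onto $L\Xi$. We have shown that $\tr(PG_{S_j\cup E_j})\ge\frac12\dim\Xi$. The difference $G_{S_j\cup E_j}-G_{S_j}$ is an orthogonal projection of rank at most $|E_j|$. So \eqref{few} yields
\begin{equation}\label{trlow}
\tr(P\mathcal A)\ge\tfrac12\dim\Xi-\sum_jw_j|E_j|\ge cr^{-d}-Cr^{-d-2\gamma}\mathsf B .
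\end{equation}

\emph{A large trace forces a large variance.} Write $P\phi_{x_i}=L\xi_i$ with $\xi_i\in\Xi$. The range of $P$ contains only degrees $k\ge t$, so
\[
\|P\phi_{x_i}\|_\phi^2\le\sum_{k\ge t}Z(d,k)\hat\phi_k\le Cr^{2\gamma-d}.
\]
Thus $\|\xi_i\|\le Cr^{-d/2}$ by \eqref{inv}, and
\[
\tr(P\mathcal A)=\sum_i\langle u_i,P\phi_{x_i}\rangle_\phi=\sum_i\int(u_i-\Pi_tu_i)\xi_i\,d\omega\le Cr^{\beta\gamma-d/2}(N\mathsf V)^{1/2}.
\]
Comparing with \eqref{trlow}, we obtain $cr^{2\gamma}\le\mathsf B+(r^{4\gamma+2\beta\gamma+d}N\mathsf V)^{1/2}$ for all $r\le r_0$. The choice $r=r_0N^{-1/(4\gamma+2\beta\gamma+d)}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{s} and $nK\le c_*N$, we have $s^{-2\gamma}\le Cc_*^{2\gamma/d}\lambda$. So for small $c_*$ every pair $(\nu_{ij},\lambda_i)$ is admissible, whatever the earlier draws were. The results of Section~\ref{sec:tools} therefore apply to each draw, conditionally on the past.

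\emph{Disjointness.} Fix a cell, and let $U$ be the number of draws whose block contains a site of that cell. By Lemmas~\ref{lem:rule} and \ref{lem:holes}, draw $(i,j)$ does so with conditional probability at most $C(K/N)nb^{-id/(2\gamma)}$. These bounds add up to at most $CKmn/N\le\frac13K\log2$ if $c_*$ is small. Successive conditioning and $1+3x\le e^{3x}$ give $\E4^U\le2^K$. Hence $\Prob(U\ge K-1)\le4\cdot2^{-K}\le4/N^2$. Each of the at most $N$ cells starts with at least $K-1$ unused sites. So Step 1 fails with probability at most $4/N$.

\emph{Error decomposition.} Put $T_{ij}=T_{\nu_{ij},\lambda_i}$ and
\[
\mathcal A=\sum_{i,j}\frac{w_i}mG_{S_{ij}},\qquad\mathcal T=\sum_{i,j}\frac{w_i}mT_{ij}.
\]
Then
\begin{equation}\label{dec}
\widetilde f_D-f^*=\mathcal A\varepsilon+(\mathcal A-\mathcal T)f^*+(\mathcal Tf^*-f^*).
\end{equation}

\emph{The first two terms.} Consider the quantities
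\[
V=\sum_{i,j}\frac{w_i^2}{m^2}\sum_{z\in S_{ij}}\tn{\chi_{S_{ij},z}}_\lambda^2,\qquad F_a=\sum_{k,\ell}\hat\phi_k^a\tn{(\mathcal A-\mathcal T)Y_{k,\ell}}_\lambda^2,
\]
which depend only on Step 1. By Lemma~\ref{lem:dpp}(a), the functions $(G_{S_{ij}}-T_{ij})Y_{k,\ell}$ form a martingale difference sequence, so the cross terms in $F_a$ have mean zero. We also have $\tn\cdot_\lambda\le\tn\cdot_{\lambda_i}$ and $\sum_iw_i^2\le C$. Proposition~\ref{prop:stab} thus shows that $V$ has mean at most $C/m$ and that $F_a$ has mean at most $C_a/m$.

Fix a sequence $1=a_1>a_2>\cdots$ with limit $d/(2\gamma)$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{event}
\frac{mV}{2C}+\sum_{l\ge1}\frac{mF_{a_l}}{2^{l+1}C_{a_l}}\le\frac1\delta .
\end{equation}
Fix an outcome for which Step 1 succeeds and \eqref{event} holds. Given $\alpha$, let $a$ be the first $a_l$ with $a_l\le\alpha$. The blocks are disjoint, so averaging over the noise gives $\E\tn{\mathcal A\varepsilon}_\lambda^2\le M^2V$. The operator $\mathcal A-\mathcal T$ uses only point values, so it can be applied termwise to the Fourier series of $f^*$. The Cauchy--Schwarz inequality then gives $\tn{(\mathcal A-\mathcal T)f^*}_\lambda^2\le F_a\|f^*\|_{[a]}^2$. By \eqref{interp},
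\begin{equation}\label{b1}
\E\|\mathcal A\varepsilon\|_{[\beta]}^2+\|(\mathcal A-\mathcal T)f^*\|_{[\beta]}^2\le\frac{C\lambda^{-\beta}}{\delta m}\big(M^2+\|f^*\|_{[\alpha]}^2\big).
\end{equation}

\emph{The third term: high degrees.} Let $t=\lambda^{-1/(2\gamma)}\le s$, $g=\Pi_tf^*$ and $g'=f^*-g$. Let $(\nu,\mu)$ be any of the pairs $(\nu_{ij},\lambda_i)$, and put $u=T_{\nu,\mu}g'$. Then $\|u\|_\nu^2+\mu\|u\|_\phi^2=\int ug'\,d\nu$, and hence this quantity is at most $\|g'\|_\nu^2$. Since $\nu$ is also a $t$-rule, \eqref{opcomp} and \eqref{normdiff} give
\[
\tn u_\lambda^2\le2\|g'\|_\nu^2\le C\lambda^\alpha\|f^*\|_{[\alpha]}^2 .
\]
Clearly $\|g'\|_{[\beta]}^2\le C\lambda^{\alpha-\beta}\|f^*\|_{[\alpha]}^2$. Using \eqref{interp} and $\sum_i|w_i|\le C$, we conclude that
\begin{equation}\label{b2}
\|\mathcal Tg'-g'\|_{[\beta]}^2\le C\lambda^{\alpha-\beta}\|f^*\|_{[\alpha]}^2 .
\end{equation}

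\emph{The third term: low degrees.} Put $v=g-T_{\nu,\mu}g=\mu(L_\nu+\mu)^{-1}g$ and $v_0=\mu(L+\mu)^{-1}g$. Then
\[
(L_\nu+\mu)(v-v_0)=(L-L_\nu)v_0,\qquad\tn{v_0}_\mu^2\le\mu\|g\|_\phi^2 .
\]
Take the native inner product of the first identity with $v-v_0$, and use \eqref{opdiff} and \eqref{opcomp}. This gives
\[
\tn{v-v_0}_\mu^2\le Cs^{-2\gamma}\|g\|_\phi^2\le Cs^{-2\gamma}t^{2(1-a)\gamma}\|f^*\|_{[a]}^2\le Cs^{-2a\gamma}\|f^*\|_{[\alpha]}^2 .
\]
As $2a\gamma>d$, we have $s^{-2a\gamma}\le C(K/N)^{2a\gamma/d}\le C/N\le C/m$. Now sum over the blocks with the weights $w_i/m$. The functions $v$ add up to $g-\mathcal Tg$, and the functions $v_0$ add up to $Q(L)g$, with $Q$ as in \eqref{pf}. Therefore
\begin{equation}\label{b3}
\|g-\mathcal Tg-Q(L)g\|_{[\beta]}^2\le\frac{C\lambda^{-\beta}}m\|f^*\|_{[\alpha]}^2 .
\end{equation}

It remains to bound $Q(L)g$. Let $\theta=(\alpha-\beta)/2$, and fix an integer $l>\theta$. For $0<x\le1$ and $i>p$ we have $b^i\lambda/x\ge1$. So the product formula in \eqref{pf} gives, for every $p$,
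\begin{equation}\label{qual}
0\le Q(x)\le\prod_{i=0}^\infty\min\Big\{1,\frac{b^i\lambda}x\Big\}\le\prod_{i=0}^{l-1}\Big(\frac{b^i\lambda}x\Big)^{\theta/l}\le C\Big(\frac\lambda x\Big)^\theta .
\end{equation}
Since $LY_{k,\ell}=\hat\phi_kY_{k,\ell}$, it follows that $\|Q(L)g\|_{[\beta]}^2\le C\lambda^{\alpha-\beta}\|f^*\|_{[\alpha]}^2$. Combining this with \eqref{dec} and \eqref{b1}--\eqref{b3}, and recalling that $\lambda=n^{-2\gamma/d}$, we obtain \eqref{main}.

The weights entered only through $\sum_iw_i=1$, $\sum_i|w_i|\le C$ and the final bound in \eqref{qual}. The plain average has weights $(1,0,\dots,0)$. In that case $Q(x)=\lambda/(x+\lambda)\le(\lambda/x)^\theta$ for $0\le\theta\le1$, which is the range $\alpha\le2+\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Since $2\alpha\gamma>d$, we have $n\le\sqrt N$, so Theorem~\ref{thm:main} applies. The upper bound follows from $n\sim N^{d/(2\alpha\gamma+d)}$ and $m\sim N/n$.

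The minimax lower bound is classical; we recall the argument for arbitrary sites and large $N$. Let $t=cN^{1/(2\alpha\gamma+d)}$. For small $c$, all the functions
\[
(4N)^{-1/2}\sum_{t\le k<2t}\sum_\ell\pm Y_{k,\ell}
\]
lie in the unit ball of $H^{\alpha\gamma}$. Two of them that differ only in the sign indexed by $(k,\ell)$ give data laws with Kullback--Leibler divergence $(2N)^{-1}\sum_iY_{k,\ell}(x_i)^2$. By \eqref{add} this has average $\frac12$ over $(k,\ell)$. By Pinsker's inequality, the average total variation distance is at most $\frac12$. Assouad's lemma \cite[Chapter 2]{Tsy} then bounds the minimax risk below by $ct^{d+2\beta\gamma}/N$, which is the stated rate.

If $\alpha\le2+\beta$, the plain average in Theorem~\ref{thm:main} attains this rate. The exponent $2(\alpha-\beta)\gamma/(2\alpha\gamma+d)$ is strictly increasing in $\alpha$, and at $\alpha=2+\beta$ it equals the exponent in Theorem~\ref{thm:sat}. That theorem therefore excludes $\alpha>2+\beta$.
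\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
There are at most $C\log N$ candidates, and they include the index $p^*$ of Corollary~\ref{cor:rate}. Put $e_p=\widetilde f_p-f^*$, $H^2=M^2+\|f^*\|_{[\alpha]}^2$ and $a=\min\{1,\alpha\}$. With the convention $0/0=0$, let
\[
\Gamma=\max_p\frac{|\int\varepsilon\,(e_p-e_{p^*})\,d\nu|}{\|e_p-e_{p^*}\|_\nu} .
\]
The definition of $\hat p$ gives $\|e_{\hat p}\|_\nu^2-\|e_{p^*}\|_\nu^2\le2\Gamma(\|e_{\hat p}\|_\nu+\|e_{p^*}\|_\nu)$. Hence $\|e_{\hat p}\|_\nu\le\|e_{p^*}\|_\nu+2\Gamma$, and \eqref{normdiff} yields
\[
\E\|e_{\hat p}\|^2\le C\Big(\E\|e_{p^*}\|^2+\E\Gamma^2+s^{-2a\gamma}\sum_p\E\|e_p\|_{[a]}^2\Big).
\]
Corollary~\ref{cor:rate} bounds the first term. The noise on $X^{\rm val}$ is independent of all the $e_p$. Bounding the maximum by a sum, we get
\[
\E\Gamma^2\le C(\log N)M^2\max_z\nu_z\le CM^2(\log N)^2/N .
\]
For the last term, let $\vartheta=2a\gamma/d>1$. Theorem~\ref{thm:main} with $\beta=a$ and $n\le\sqrt N$ gives
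\[
\E\|e_p\|_{[a]}^2\le CH^2(1+n^{\vartheta+1}/N)\le CH^2N^{(\vartheta-1)/2}.
\]
By \eqref{s}, the last term is at most $CH^2(\log N)^{\vartheta+1}N^{-(\vartheta+1)/2}\le CH^2/N$. Both remainders are therefore at most $CH^2N^{-2\alpha\gamma/(2\alpha\gamma+d)}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Bach} F.~Bach, \emph{On the effectiveness of Richardson extrapolation in data science}, SIAM J. Math. Data Sci., 3 (2021).

\bibitem{BBC} A.~Belhadji, R.~Bardenet, and P.~Chainais, \emph{Kernel interpolation with continuous volume sampling}, arXiv:2002.09677 (2020).

\bibitem{BD} G.~Brown and F.~Dai, \emph{Approximation of smooth functions on compact two-point homogeneous spaces}, J. Funct. Anal., 220 (2005), pp.~401--423.

\bibitem{Dai} F.~Dai, \emph{On generalized hyperinterpolation on the sphere}, Proc. Amer. Math. Soc., 134 (2006), pp.~2931--2941.

\bibitem{FSS} M.~Fanuel, J.~Schreurs, and J.~A.~K. Suykens, \emph{Diversity sampling is an implicit regularization for kernel methods}, arXiv:2002.08616 (2020).

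\bibitem{FLZ} H.~Feng, S.-B. Lin, and D.-X. Zhou, \emph{Radial basis function approximation with distributively stored data on spheres}, Constr. Approx., 60 (2024), pp.~1--31.

\bibitem{GK} C.~W. Groetsch and J.~T. King, \emph{Extrapolation and the method of regularization for generalized inverses}, J. Approx. Theory, 25 (1979).

\bibitem{HSW} K.~Hesse, I.~H. Sloan, and R.~S. Womersley, \emph{Radial basis function approximation of noisy scattered data on the sphere}, Numer. Math., 137 (2017), pp.~579--605.

\bibitem{LZL} Y.~Li, H.~Zhang, and Q.~Lin, \emph{On the saturation effect of kernel ridge regression}, arXiv:2405.09362 (2024).

\bibitem{Lin} S.-B. Lin, \emph{Integral operator approaches for scattered data fitting on spheres}, arXiv:2401.15294 (2024).

\bibitem{LSW} S.-B. Lin, X.~Sun, and D.~Wang, \emph{Distributed uncertainty quantification of kernel interpolation on spheres}, arXiv:2310.16384 (2023). Statements and numbering refer to this version; the journal version is in Math. Comp., doi:10.1090/mcom/4076.

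\bibitem{LWWL} X.~Liu, J.~Wang, D.~Wang, and S.-B. Lin, \emph{Weighted spectral filters for kernel interpolation on spheres: estimates of prediction accuracy for noisy data}, arXiv:2401.08364 (2024).

\bibitem{MNW} H.~N. Mhaskar, F.~J. Narcowich, and J.~D. Ward, \emph{Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature}, Math. Comp., 70 (2001), pp.~1113--1130.

\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause, \emph{Convergence analysis of block coordinate algorithms with determinantal sampling}, in AISTATS, 2020.

\bibitem{NSWW} F.~J. Narcowich, X.~Sun, J.~D. Ward, and H.~Wendland, \emph{Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions}, Found. Comput. Math., 7 (2007), pp.~369--390.

\bibitem{PD} P.~Patil and J.-H. Du, \emph{Generalized equivalences between subsampling and ridge regularization}, arXiv:2305.18496 (2023).

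\bibitem{Sch} R.~Schaback, \emph{Error estimates and condition numbers for radial basis function interpolation}, Adv. Comput. Math., 3 (1995), pp.~251--264.

\bibitem{SFS} J.~Schreurs, M.~Fanuel, and J.~A.~K. Suykens, \emph{Ensemble kernel methods, implicit regularization and determinantal point processes}, arXiv:2006.13701 (2020).

\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Wen} T.~Wenzel, \emph{Sharp inverse statements for kernel approximation: superconvergence and saturation}, arXiv:2601.01808 (2026).
\end{thebibliography}

\end{document}
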